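# Exact detection boundaries for mean vectors with large dimensions under marginal moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the mean vectors of one or several populations can be tested when the only assumption under the null hypothesis is a known bound $\gamma$ on the $q$th central moments of the coordinates, $q>2$. The dimension, the dependence among coordinates and the ratios of the sample sizes are unrestricted. We find the asymptotic minimax separation, with its exact constant, over all tests of uniform asymptotic level. The result holds for normal alternatives that have no dominant eigenvalue and whose moments stay below the bound, and for levels and powers that satisfy an explicit inequality (at level 0.05, every power of at least 0.6). A possibly randomized modification of the usual $U$-statistic test attains the boundary without knowing the covariance matrices. There are three phases. For one sample with identity covariance, $q=4$, level 0.05 and power 0.8, dropping normality costs nothing exactly when $(\gamma-3)p/n$ is at most about 0.430. Beyond about 2.618, the squared separation is $4.617(\gamma-3)^{1/2}p/n^{3/2}$, in place of the classical order $\sqrt p/n$.

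**Keywords** High-dimensional inference · Behrens–Fisher problem · MANOVA · Minimax testing · Moment conditions

## 1 Introduction

Consider $g\ge1$ independent samples $X_{i1},\dots,X_{in_i}$, the $i$th consisting of iid vectors in $\mathbb R^p$ with mean $\mu_i$ and covariance matrix $\Sigma_i$. The hypothesis is $\mu_1=0$ if $g=1$, and $\mu_1=\dots=\mu_g$ otherwise. Write $e_{ik}=X_{ik}-\mu_i$ and $n=\min_in_i$. All limits are taken as $n\to\infty$ with $g$ fixed, while $p$ and the distributions may vary with $n$ in any way.

Tests for $p>n$ go back to Dempster (1958). Those of Bai and Saranadasa (1996) and Chen and Qin (2010) reject for large values of an unbiased estimate of the squared Euclidean distance from the hypothesis. Their theory uses a factor model with nearly independent components. Xu et al. (2014) proved invariance principles for such statistics. Wang and Xu (2022) removed all conditions on the spectrum, assuming $E(e'Ae)^2\le\tau(Ee'Ae)^2$ for every positive semidefinite $A$. Blanchard and Fermanian (2021) found the separation up to constants for normal data, and upper bounds for bounded data.

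Ahmad (2019) set the goal of a single procedure for all $g$, unequal covariance matrices and unbalanced designs, with normality replaced by a bound on the fourth moments of the *individual coordinates*. Our objective is to find what any test can achieve under such an assumption.

In fixed dimension the answer is classical. Without a restriction on the tails there is no nontrivial valid test (Bahadur and Savage 1956), while uniform integrability makes the $t$-test valid and asymptotically maximin (Romano 2004). In high dimensions, rare large observations are known to spoil normal approximations to maxima (Kock and Preinerstorfer 2023; Chernozhukov et al. 2026). They also enter lower bounds for simultaneous confidence intervals (arXiv:2612.47154). Wang et al. (2026) obtained a detection floor when a given fraction of the population is hidden by truncation. We know of no sharp boundary for the Euclidean problem under marginal moment bounds.

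Under the conditions of Theorem 4 below, the smallest squared distance that can be detected with level $\alpha$ and power $1-\beta$ is asymptotically

$$R=\max_{\alpha\le u\le1-\beta}\Big[D\,\{\log(u/\alpha)\}^{2-2/q}+S\,\{\Phi^{-1}(1-\beta)-\Phi^{-1}(u)\}\Big].\tag{1}$$

Here $S$ is the usual asymptotic null standard deviation of the $U$-statistic, and $D$ is an explicit function of the moment bound and the design. The value at $u=\alpha$ is the normal-theory boundary.

To see where (1) comes from, let a null population have a rare component that is expected $\lambda$ times in the data. This component can cancel a squared distance of $D\lambda^{2-2/q}$, and it goes unobserved with probability $e^{-\lambda}$. The power at that distance is therefore at most $u=\alpha e^\lambda$. From there it can rise no faster than in normal theory.

The rare component is the device of Bahadur and Savage, and the second step uses Ingster's random-sign prior (Ingster and Suslina 2003; Baraud 2002). Our contribution is to combine them and to prove that, among all dependence structures, nothing worse can happen.

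Section 2 treats one and two samples, and Sect. 3 treats MANOVA. Section 4 gives numerical values. All proofs are in the Appendix.

## 2 The one- and two-sample tests

### 2.1 The one-sample case

Fix $q>2$, $\gamma>0$ and $0<\alpha<1-\beta<1$. Put $q'=q/(q-1)$, $a=2/q'=2-2/q$ and $z_u=\Phi^{-1}(1-u)$. Let $\phi$ be the standard normal density. For $x\in\mathbb R^p$ write

$$|x|_q=\Big(p^{-1}\sum_{s=1}^p|x_s|^q\Big)^{1/q},\qquad\text{so that }\|x\|^2\le p|x|_q^2 .$$

Let $\mathcal P(\gamma)$ be the class of all null distributions with $E|e_{i1}|_q^q\le\gamma$ for every $i$. It contains the class $\mathcal P_{\max}(\gamma)$ in which every coordinate has $q$th absolute central moment at most $\gamma$. A sequence of tests is *valid* over a class if its maximal rejection probability over the class has upper limit at most $\alpha$.

For a given distribution, let $\Delta_i=\gamma-E|e_{i1}|_q^q$ be the unused part of the bound. For $g=1$, drop the index $i$ and set

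$$\theta=\mu,\qquad\Omega=\Sigma/n,\qquad S=\{2\operatorname{tr}(\Omega^2)\}^{1/2},\qquad D=p\,\Delta^{2/q}n^{-a}.$$

With $\ell(x)=[\log\{\Phi(x)/\alpha\}]^a$ for $x\ge-z_\alpha$, Eq. (1) becomes

$$R(S,D)=\max_{-z_\alpha\le x\le z_\beta}\{D\ell(x)+S(z_\beta-x)\}.$$

Define also

$$\sigma(S,D)=\max\{S,D\ell'(z_\beta)\},\qquad K(S,D)=R(S,D)-z_\beta\,\sigma(S,D).$$

These three functions are continuous and homogeneous of degree one. Both $R$ and $\sigma$ are positive when $S+D>0$.

Choose any sequence $w=w_n\to\infty$ with $w\le\log n$. Let $\widehat\Sigma$ be the unbiased sample covariance matrix and $h=\lfloor n/2\rfloor$. Define

$$U=\|\bar X\|^2-\operatorname{tr}(\widehat\Sigma)/n,\qquad W_k=\frac{X_{2k}-X_{2k-1}}{\sqrt{2nh}},\quad k\le h,$$

$$\widehat S^2=2\sum_{k\ne l}(W_k'W_l)^2,\qquad\widehat\omega=\Big\|\sum_kW_kW_k'\Big\|_{\rm op},$$

$$\widehat\gamma=\frac1n\sum_k|X_k-\bar X|_q^q,\qquad\widehat\Delta=(\gamma-\widehat\gamma)_++\gamma/w .$$

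Let $\widehat D$ be $D$ evaluated at $\widehat\Delta$, and let $\widehat\sigma=\sigma(\widehat S,\widehat D)$. Let $\zeta\sim N(0,1)$ be independent of the data. The test $T_1$ rejects if both of the following hold:

$$\max_k|X_k-\bar X|_q^q\le\gamma n/w^3,\tag{2}$$

$$U+(\widehat\sigma^2-\widehat S^2)^{1/2}\zeta>K(\widehat S,\widehat D)+w\widehat\omega .\tag{3}$$

Condition (2) vetoes rejection when an extremely large observation is present. The term $w\widehat\omega$ protects the level against dominant eigenvalues. The assumptions below are worded so that they apply to every $g$.

**Assumption 1** $(1-\beta)\log\{(1-\beta)/\alpha\}\ge a(z_\alpha+z_\beta)\phi(z_\beta)$.

**Assumption 2** For every $i$, $\liminf\Delta_i>0$ and $E|e_{i1}|_q^{q+\eta}=O(1)$ for some $\eta>0$.

**Assumption 3** $w^2\|\Omega\|_{\rm op}=o(S+D)$.

Assumption 1 says that the target power is not too low. For $\alpha=0.05$ it holds whenever $1-\beta\ge0.38$ if $q=4$, and whenever $1-\beta\ge0.6$ for every $q$. Assumptions 2 and 3 are used only for the power. Assumption 3 holds, for example, if the eigenvalues of $\Sigma$ are bounded away from 0 and $\infty$ and $w^4=o(p)$.

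**Theorem 4**

(i) *Under Assumption 1, the test is valid over $\mathcal P(\gamma)$, for every sequence of dimensions.*

(ii) *For any error distributions satisfying Assumptions 2 and 3, its power is*

$$\Phi\Big(z_\beta+\frac{\|\theta\|^2-R(S,D)}{\sigma(S,D)}\Big)+o(1),$$

*uniformly in the means. Under Assumption 2 alone, the power tends to one if $\|\theta\|^2/\{w(S+D)\}\to\infty$.*

(iii) *Let the errors be normal with given covariance matrices, $\liminf\Delta_i>0$ for every $i$, and $\|\Omega\|_{\rm op}=o(S+D)$. Then every sequence of tests $\varphi_n$ that is valid over $\mathcal P(\gamma)$ satisfies, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \inf_{\mu:\ \|\theta\|^2\ge(1-\epsilon)R(S,D)}E_\mu\varphi_n<1-\beta .$$

*If every $\Sigma_i$ has constant diagonal, validity over $\mathcal P_{\max}(\gamma)$ suffices.*

The tests in (iii) may be randomized and may use the covariance matrices of the alternative. In the setting of (iii), Assumption 2 holds automatically, and Assumption 3 holds if $w$ grows slowly enough. Under Assumption 1, therefore, $R(S,D)$ is the exact asymptotic minimax squared separation.

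The boundary has three phases, determined by $\kappa=D/S$. Put

$$\kappa_1=\min_{x>-z_\alpha}\frac{x+z_\alpha}{\ell(x)},\qquad\kappa_2=\frac1{\ell'(z_\beta)} .$$

**Corollary 5** *Under Assumption 1, $0<\kappa_1\le\kappa_2$. We have $R=S(z_\alpha+z_\beta)$ if and only if $\kappa\le\kappa_1$, and $R=D[\log\{(1-\beta)/\alpha\}]^a$ if and only if $\kappa\ge\kappa_2$. For intermediate $\kappa$, $R$ exceeds both expressions.*

In the first phase $K=z_\alpha S$. The usual critical value, with the two safeguards in (2) and (3), is then valid over the whole class and loses no power. This phase extends to a strictly positive value of $\kappa$. In the last phase the correlations among the coordinates disappear from the boundary. Only in that phase is the test randomized.

The next result shows that $\gamma$ must be known, and quantifies what happens when it is ignored. Let $D_1$ be the value of $D$ when every $\Delta_i=1$.

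**Corollary 6** *Consider normal errors with given covariance matrices and $E|e_{i1}|_q^q=O(1)$.*

(a) *If $\varphi_n$ is valid over $\mathcal P(\gamma)$ for every $\gamma$, then for every constant $k$,*

$$\limsup_{n\to\infty}\ \inf_{\|\theta\|^2\ge kD_1}E_\mu\varphi_n\le\alpha .$$

(b) *Suppose that $\liminf\Delta_i>0$, that $\kappa\to\kappa_0<\infty$, and that $E_\mu\varphi_n=\Phi(\|\theta\|^2/S-z_\alpha)+o(1)$ uniformly in $\mu$. Then the size of $\varphi_n$ over $\mathcal P(\gamma)$ has lower limit at least*

$$\sup_{\lambda\ge0}e^{-\lambda}\Phi(\kappa_0\lambda^a-z_\alpha),$$

*which exceeds $\alpha$ if and only if $\kappa_0>\kappa_1$.*

*If every $\Sigma_i$ has constant diagonal, $\mathcal P_{\max}(\gamma)$ may replace $\mathcal P(\gamma)$.*

**Remark 7** Take $q=4$, $\Sigma=I_p$ and $p/n\to c>0$, so that $D_1\asymp S$. The null distributions used to prove Corollary 6 have bounded marginal fourth moments and $\operatorname{tr}(\operatorname{Cov}X)/p\to1$. These conditions therefore cannot suffice for the normal calibration in Ahmad (2019, Corollary 6). Part (a) shows that no other statistic or resampling scheme can be valid under them and retain nontrivial maximin local power.

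### 2.2 The two-sample case

For $g=2$, let $\theta=\mu_1-\mu_2$ and $\Omega=\Sigma_1/n_1+\Sigma_2/n_2$, and keep $S^2=2\operatorname{tr}(\Omega^2)$. A rare component may now be placed in either population or in both. The worst allocation gives

$$D=p\left(\frac{\Delta_1}{n_1^{q-1}}+\frac{\Delta_2}{n_2^{q-1}}\right)^{2/q}.$$

With these definitions, Theorem 4 and its corollaries hold for the test $T_2$, which is the case $g=2$ of the construction below. For $q=4$ and $\Sigma_1=\Sigma_2=I_p$,

$$\kappa^2=\frac{(\gamma-3)p}{2}\cdot\frac{n_1^{-3}+n_2^{-3}}{(n_1^{-1}+n_2^{-1})^2}.$$

A balanced design thus has the same $\kappa$ as one sample of size $n_1+n_2$. A strongly unbalanced design has nearly the same $\kappa$ as its smaller sample alone.

## 3 Multi-sample test: one-way MANOVA

Let $C$ be a fixed matrix with nonzero columns $c_1,\dots,c_g$. Put $B=C\otimes I_p$, and let $\mu$ and $\bar X$ be the stacked population and sample means. We test $\theta=B\mu=0$. Section 2 corresponds to $C=1$ and $C=(1,-1)$. For MANOVA, the rows of $C$ are the pairwise differences, so that $\|\theta\|^2=\sum_{i<j}\|\mu_i-\mu_j\|^2$, as in Ahmad (2019). Define

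$$\Omega=\sum_i\frac{c_ic_i'\otimes\Sigma_i}{n_i},\qquad S^2=2\operatorname{tr}(\Omega^2),$$

$$D=p\max\Big\{\Big\|\sum_ir_i\xi_ic_i\Big\|^2:\ \xi\in\mathbb R^g,\ \sum_i|\xi_i|^{q'}\le1\Big\},\qquad r_i=\Delta_i^{1/q}n_i^{-1/q'}.\tag{4}$$

As a function of $(\Delta_1,\dots,\Delta_g)$, $D$ is nondecreasing and homogeneous of degree $2/q$. Taking $\xi$ to be a unit coordinate vector gives

$$D\ge p\|c_i\|^2\Delta_i^{2/q}n_i^{-a}\quad\text{for every }i.\tag{5}$$

For the test, put $h_i=\lfloor n_i/2\rfloor$ and

$$U=\|B\bar X\|^2-\sum_i\frac{\|c_i\|^2\operatorname{tr}(\widehat\Sigma_i)}{n_i},\qquad W_{ik}=\frac{c_i\otimes(X_{i,2k}-X_{i,2k-1})}{\sqrt{2n_ih_i}},\quad k\le h_i.$$

Compute $\widehat S$ and $\widehat\omega$ as before from the pooled collection of all $W_{ik}$. Compute $\widehat\Delta_i$ within each sample, and obtain $\widehat D$ from (4). The test $T_g$ rejects if (2) holds in every sample, with $n_i$ in place of $n$, and (3) holds. It is invariant under all shifts of the means that leave $\theta$ unchanged.

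**Theorem 8** *With these definitions, Theorem 4 and Corollaries 5 and 6 hold for $T_g$, for every fixed $g$ and $C$. No condition on the ratios $n_i/n_j$ is needed.*

For MANOVA, $C'C=gI_g-\mathbf 1\mathbf 1'$ and $\|\xi\|_2\le\|\xi\|_{q'}$. Hence

$$(g-1)\,p\max_ir_i^2\le D\le g\,p\max_ir_i^2 .$$

When the $\Delta_i$ are equal, the smallest sample therefore determines $D$ to within a factor $g/(g-1)$.

## 4 Numerical illustration

Take $g=1$, $q=4$, $\alpha=0.05$, $\beta=0.2$, and normal alternatives with $\Sigma=I_p$ and $p\to\infty$. Then

$$S=\sqrt{2p}/n,\qquad D=(\gamma-3)^{1/2}p/n^{3/2},\qquad2\kappa^2=(\gamma-3)p/n .$$

Numerically, $\kappa_1\approx0.4637$, $\kappa_2\approx1.144$ and $\ell(z_\beta)\approx4.617$. This gives the thresholds $0.430$ and $2.618$ for $(\gamma-3)p/n$. Table 1 contains rounded evaluations of the limiting formulas; it is not a simulation.

**Table 1** Cost of validity under a fourth-moment bound

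| $(\gamma-3)p/n$ | $\le0.430$ | 1 | 2 | 5 | 30 |
|---|---|---|---|---|---|
| Squared separation relative to normal theory | 1 | 1.35 | 1.86 | 2.94 | 7.19 |
| Lower bound on size in Corollary 6(b) | 0.05 | 0.09 | 0.13 | 0.21 | 0.39 |

The last column corresponds to $p=10n$ and $\gamma=6$, the kurtosis of the Laplace distribution. There, every test with the normal-theory power function has asymptotic size at least 0.39.

## 5 Discussion and remarks

A known marginal moment bound is enough for a uniformly valid test in any dimension, and (1) gives the exact cost of assuming nothing more. For covariance matrices with eigenvalues bounded away from 0 and $\infty$, the cost appears when $p$ is of order $n^{2-4/q}$. For $q=4$ this is the proportional regime studied by Ahmad (2019).

The results have the following limits. They are asymptotic, and we make no claim about the accuracy of $T_g$ in small samples. Optimality is proved against normal alternatives; the power formula holds more widely, but a particular non-normal error law may admit a better test. The exact boundary is left open when Assumption 1 fails, and when $\|\Omega\|_{\rm op}$ is comparable to $S+D$. In the latter case $T_g$ remains valid.

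## A Some miscellaneous results

### A.1 The function $\ell$

**Lemma 9** *Under Assumption 1, $\ell$ lies below its tangent at $z_\beta$ on $[-z_\alpha,\infty)$. Moreover, for all $S,D\ge0$ and $x\ge-z_\alpha$,*

$$D\ell(x)\le K(S,D)+x\,\sigma(S,D).\tag{6}$$

*Proof* Let $y(x)=\log\{\Phi(x)/\alpha\}$ and

$$\psi(x)=\Phi(x)/\phi(x)=\int_0^\infty e^{xu-u^2/2}\,du .$$

Since $y'=1/\psi$,

$$\ell''=ay^{a-2}\psi^{-2}(a-1-y\psi').$$

The product $y\psi'$ increases strictly from 0 to $\infty$ on $[-z_\alpha,\infty)$. So $\ell$ is strictly convex up to some point $x_0$ and strictly concave after it.

The function $J(x)=\ell(x)-(x+z_\alpha)\ell'(x)$ vanishes at $-z_\alpha$ and has derivative $-(x+z_\alpha)\ell''(x)$. It decreases up to $x_0$ and then increases to $\{\log(1/\alpha)\}^a>0$. It thus has exactly one further zero, $x_1>x_0$. Assumption 1 says that $J(z_\beta)\ge0$, that is, $z_\beta\ge x_1$.

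The tangent at $z_\beta$ dominates $\ell$ on $[x_0,\infty)$ by concavity. It dominates $\ell$ at $-z_\alpha$ because $J(z_\beta)\ge0$. By convexity it also dominates $\ell$ on $[-z_\alpha,x_0]$.

Inequality (6) reads $D\ell(x)+\sigma(z_\beta-x)\le R$. If $\sigma=D\ell'(z_\beta)$, or if $x\ge z_\beta$, the tangent bound shows that the left side is at most $D\ell(z_\beta)\le R$. Otherwise $\sigma=S$ and $x<z_\beta$, and the inequality follows from the definition of $R$. ∎

### A.2 Bilinear forms of bounded vectors

Part (c) of the next lemma is a central limit theorem of the type of de Jong (1987). We give a direct proof.

**Lemma 10** *Let $Y_1,\dots,Y_N$ be independent centred vectors with $\|Y_j\|^2\le b$. Suppose they form $g$ groups of iid vectors, each of size at least $n/3$. Put $\Omega=\sum_j\operatorname{Cov}(Y_j)$, $F=\|\Omega\|_F$, $\omega=\|\Omega\|_{\rm op}$ and $H_{jl}=Y_j'Y_l$. Let $M>0$ satisfy $M\ge F$ and $b=o(M)$. Then:*

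(a) $\sum_{j\ne l}H_{jl}^2=F^2+o_P(M^2)$.

(b) *The norm $\|\sum_jY_jY_j'\|_{\rm op}$ is at least $\omega-o_P(M)$, and is $O_P[\{(\omega+b)M\}^{1/2}]$.*

(c) *$E(\sum_{j\ne l}H_{jl})^2\le2F^2$. If $\omega=o(M)$ and $\sqrt2F/M\to s_0$, then $M^{-1}\sum_{j\ne l}H_{jl}$ converges in distribution to $N(0,s_0^2)$.*

*Proof* Write $V_j=\operatorname{Cov}(Y_j)$. We use three bounds:

$$\sum_j\|V_j\|_F^2\le\frac{3F^2}n,\qquad\sum_{j\ne l}EH_{jl}^4\le b^2F^2,\qquad\sum_jE(Y_j'\Omega Y_j)^2\le b\omega F^2.\tag{7}$$

The first follows from the group structure and $\operatorname{tr}(V_jV_l)\ge0$. The other two follow from $H_{jl}^2\le b^2$ and $Y_j'\Omega Y_j\le b\omega$.

(a) The mean is $F^2-\sum_j\|V_j\|_F^2$. Only pairs sharing an index contribute to the variance. By (7), the variance is at most $2b^2F^2+4b\omega F^2=o(M^4)$.

(b) For a leading unit eigenvector $v$ of $\Omega$, the sum $\sum_j(v'Y_j)^2$ has mean $\omega$ and variance at most $b\omega$. This gives the lower bound.

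For the upper bound it suffices to treat each group separately. Let $H$ be the Gram matrix of the group with its diagonal set to zero. The norm for that group is at most $b+\{\operatorname{tr}(H^4)\}^{1/4}$. In $E\operatorname{tr}(H^4)$, the terms with four distinct indices sum to at most $\omega^2F^2$, since the vectors are iid. The remaining terms sum to at most

$$2\sum_jE\Big(\sum_{l\ne j}H_{jl}^2\Big)^2\le2(b^2+b\omega)F^2 .$$

Hence $E\operatorname{tr}(H^4)\le2(\omega+b)^2F^2$, and Markov's inequality applies.

(c) The sum is a martingale with increments $d_j=2\sum_{l<j}H_{jl}$. Its variance is $2F^2-2\sum_j\|V_j\|_F^2$. With $A_j=\sum_{k>j}V_k\preceq\Omega$, the sum of its conditional variances is

$$4\sum_jY_j'A_jY_j+8\sum_{l<j}Y_l'A_jY_j .$$

The first sum has variance at most $b\omega F^2$. The second has variance

$$\sum_{l<j}\operatorname{tr}(V_lA_jV_jA_j)\le\omega\sum_j\operatorname{tr}(V_jA_j^2)\le\omega^2F^2 .$$

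After division by $M^2$, the sum of conditional variances therefore tends to $s_0^2$ in probability. Conditioning on $Y_j$ and using (7) gives

$$\sum_jEd_j^4\le16(b^2+3b\omega)F^2=o(M^4).$$

These two facts imply the normal limit, by the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). ∎

### A.3 Conditioning on the absence of large observations

Suppose that $E|e_{i1}|_q^q\le\gamma$ for every $i$, and take levels $L_i\le2^q\gamma n_i/w^3$. Define

$$G=\{|e_{ik}|_q^q\le L_i\text{ for all }i,k\},\qquad\varepsilon_i=P(|e_{i1}|_q^q>L_i),\qquad\lambda=\sum_in_i\varepsilon_i .$$

Then $P(G)=\prod_i(1-\varepsilon_i)^{n_i}\le e^{-\lambda}$. Under $P^*=P(\cdot\mid G)$ the samples are still independent and iid.

Denote their means and covariance matrices under $P^*$ by $m_i$ and $\Sigma_i^*$. Put

$$\gamma_i^*=E^*|e_{i1}|_q^q\le\gamma,\qquad\Delta_i^*=\gamma-\gamma_i^*+\gamma/w .$$

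Let $\theta^*,\Omega^*,S^*,D^*$ be computed from $m_i,\Sigma_i^*,\Delta_i^*$. Finally, put

$$M^*=S^*+D^*,\qquad\omega^*=\|\Omega^*\|_{\rm op},\qquad b=6p\max_i\|c_i\|^2L_i^{2/q}/n_i^2 .$$

**Lemma 11** *If $\lambda=O(1)$, the following hold under $P^*$.*

(a) $\|\theta^*-\theta\|^2\le\{1+o(1)\}D^*\lambda^a$.

(b) *$\widehat D/D^*\to1$ in probability, and $\widehat S=S^*+o_P(M^*)$. Also $\widehat\omega\ge\omega^*-o_P(M^*)$ and $\widehat\omega=O_P[\{(\omega^*+b)M^*\}^{1/2}]$, where $b=o(M^*)$.*

(c) *$U=\|\theta^*\|^2+O_P(S^*+\sqrt{\omega^*}\,\|\theta^*\|)$. If $\omega^*=o(M^*)$, $\|\theta^*\|^2/M^*\to t$ and $S^*/M^*\to s_0$, then $U/M^*$ converges in distribution to $N(t,s_0^2)$.*

*Proof* (a) Let $I_i$ be the indicator of $|e_{i1}|_q^q>L_i$. Since $Ee_{i1}=0$,

$$m_i-\mu_i=-E(e_{i1}I_i)/(1-\varepsilon_i).$$

We have $\varepsilon_i=O(1/n_i)$. So, for large $n$,

$$E(|e_{i1}|_q^qI_i)\le\gamma-(1-\varepsilon_i)\gamma_i^*\le\Delta_i^* .$$

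Hölder's inequality gives

$$|m_i-\mu_i|_q\le\{1+o(1)\}(\Delta_i^*)^{1/q}\varepsilon_i^{1/q'}.\tag{8}$$

Write $m_i-\mu_i=(\Delta_i^*)^{1/q}n_i^{-1/q'}v_i$. Then $\|v_i\|^2\le\{1+o(1)\}p(n_i\varepsilon_i)^a$. Apply (4) to each coordinate, and then Minkowski's inequality with exponent $a=2/q'>1$:

$$\|\theta^*-\theta\|^2\le\frac{D^*}p\sum_{s=1}^p\Big(\sum_i|v_{is}|^{q'}\Big)^{a}\le\frac{D^*}p\Big(\sum_i\|v_i\|^{q'}\Big)^{a}\le\{1+o(1)\}D^*\lambda^a .$$

(b) The average $\widetilde\gamma_i=n_i^{-1}\sum_k|e_{ik}|_q^q$ has mean $\gamma_i^*$ and variance at most $\gamma L_i/n_i=O(w^{-3})$. The triangle inequality gives

$$|\widehat\gamma_i^{1/q}-\widetilde\gamma_i^{1/q}|\le|\bar X_i-\mu_i|_q .$$

The right side is $O_P(n^{-1/2})$, by (8) and the Marcinkiewicz–Zygmund inequality applied to each coordinate. Hence $\widehat\gamma_i-\gamma_i^*=o_P(1/w)$, and $\widehat\Delta_i/\Delta_i^*\to1$ in probability. Monotonicity and homogeneity of $D$ give the first claim.

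By (5),

$$b/D^*\le6\max_i\{L_i/(n_i\Delta_i^*)\}^{2/q}=O(w^{-4/q}).\tag{9}$$

The vectors $W_{ik}$ are independent and centred, their covariance matrices sum to $\Omega^*$, and $\|W_{ik}\|^2\le b$. The remaining claims follow from Lemma 10(a) and (b).

(c) Put $Y_{ik}=c_i\otimes(X_{ik}-m_i)/n_i$. These vectors also satisfy Lemma 10, with covariance sum $\Omega^*$. Expanding $U$ gives

$$U=\|\theta^*\|^2+2\sum_{i,k}Y_{ik}'\theta^*+\sum_{(i,k)\ne(j,l)}Y_{ik}'Y_{jl}+\sum_i\frac1{n_i-1}\sum_{k\ne l}Y_{ik}'Y_{il}.$$

The linear term has variance at most $4\omega^*\|\theta^*\|^2$. The last term is $O_P(S^*/n)$. Apply Lemma 10(c) to the third term. ∎

### A.4 Hiding a mean

**Lemma 12** *Let the errors be normal with $\liminf\Delta_i>0$, and fix $\lambda\ge0$ and $0<\delta<1$. There is a stacked mean vector $m$ with $\|Bm\|^2=(1-\delta)^2D\lambda^a$ such that every test satisfies*

$$E_m\varphi_n\le\{e^\lambda+o(1)\}\sup_{P\in\mathcal P(\gamma)}E_P\varphi_n .$$

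*If every $\Sigma_i$ has constant diagonal, the supremum may be restricted to $\mathcal P_{\max}(\gamma)$.*

*Proof* Let $\xi$ attain the maximum in (4), so that $\sum_i|\xi_i|^{q'}=1$. Put

$$\varepsilon_i=\lambda|\xi_i|^{q'}/n_i,\qquad m_i=(1-\delta)\lambda^{1/q'}r_i\xi_i\mathbf 1_p .$$

Then $\|Bm\|^2$ has the stated value, and $|m_i|_q=(1-\delta)\Delta_i^{1/q}\varepsilon_i^{1/q'}\to0$.

Let population $i$ be $N(m_i,\Sigma_i)$ with probability $1-\varepsilon_i$. With probability $\varepsilon_i$, let it be the point $-(1-\varepsilon_i)m_i/\varepsilon_i$; this atom is omitted if $\varepsilon_i=0$. Every population has mean zero. Its value of $E|X|_q^q$ is at most

$$\{(\gamma-\Delta_i)^{1/q}+|m_i|_q\}^q+(1-\delta)^q\Delta_i,$$

which is below $\gamma$ for large $n$. If $\Sigma_i$ has constant diagonal, all coordinates have the same law, so the bound holds for each of them.

With probability $\prod_i(1-\varepsilon_i)^{n_i}\to e^{-\lambda}$, no atom is drawn. On that event the data have the normal law with mean $m$. ∎

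## B Main proofs

We work with general $C$ throughout. This proves Theorem 8 together with the statements of Sect. 2.

### B.1 Proof of Theorem 4(i)

Take any sequence of distributions in $\mathcal P(\gamma)$. It suffices to show that every subsequence has a further subsequence along which the upper limit of the rejection probability is at most $\alpha$.

By Jensen's and Markov's inequalities,

$$P(|\bar X_i-\mu_i|_q^q>\gamma n_i/w^3)\le w^3/n_i\to0 .$$

Outside these events, (2) implies the event $G$ of Sect. A.3 with $L_i=2^q\gamma n_i/w^3$. Therefore

$$P(\text{reject})\le e^{-\lambda}P^*\{(3)\text{ holds}\}+o(1).\tag{10}$$

We may suppose that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0\ge\log(1/\alpha)$, the claim follows from (10).

Otherwise write $\lambda_0=\log\{\Phi(x)/\alpha\}$ with $x\ge-z_\alpha$. Lemma 11 applies with $\theta=0$. Pass to a subsequence along which

$$(S^*,\ D^*,\ \|\theta^*\|^2,\ \omega^*)/M^*\to(s_0,d_0,t,\omega_0).$$

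By Lemma 11(a), $t\le d_0\lambda_0^a=d_0\ell(x)$.

If $\omega_0>0$, then $w\widehat\omega/M^*\to\infty$ in probability, while every other term in (3) is $O_P(M^*)$. The rejection probability then tends to zero.

If $\omega_0=0$, put $\sigma_0=\sigma(s_0,d_0)>0$. By Lemma 11 and the independence of $\zeta$, the left side of (3), divided by $M^*$, converges in distribution to $N(t,\sigma_0^2)$. The right side, divided by $M^*$, is at least $K(s_0,d_0)+o_P(1)$. By (6),

$$\limsup P^*\{(3)\text{ holds}\}\le\Phi\Big(\frac{t-K(s_0,d_0)}{\sigma_0}\Big)\le\Phi(x)=\alpha e^{\lambda_0}.$$

Together with (10), this proves the claim. ∎

### B.2 Proof of Theorem 4(ii)

Put $M=S+D$, and take an arbitrary sequence of means. Choose $\eta'>0$ with $(1-\eta')(1+\eta/q)>1$, and use Sect. A.3 with $L_i=n_i^{1-\eta'}$.

Assumption 2 and Markov's inequality give $\lambda\to0$, so $P(G)\to1$ and we may work under $P^*$. On $G$ we have $|X_{ik}-\bar X_i|_q^q\le2^qL_i$. Thus (2) holds for large $n$, because $w\le\log n$.

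Assumption 2 also gives $\gamma_i^*-E|e_{i1}|_q^q\to0$, and hence $D^*/D\to1$. The first inequality in (9) now yields $b/D=O(n^{-2\eta'/q})$.

To compare the covariance matrices, use the identity

$$\Sigma_i^*=\frac{\Sigma_i-E(e_{i1}e_{i1}'I_i)}{1-\varepsilon_i}-(m_i-\mu_i)(m_i-\mu_i)' .$$

It shows that $\omega^*\le\{1+o(1)\}\|\Omega\|_{\rm op}$. For large $n$ it also gives

$$\|\Sigma_i^*-\Sigma_i\|_F\le2\varepsilon_i\|\Sigma_i\|_F+3E(\|e_{i1}\|^2I_i)\le2\varepsilon_i\|\Sigma_i\|_F+3p\gamma^{2/q}\varepsilon_i^{1-2/q}.$$

Multiplying by $\|c_i\|^2/n_i$ and using (5), we obtain

$$\|\Omega^*-\Omega\|_F=o(S)+O(D\lambda^{1-2/q})=o(M).$$

Thus $S^*=S+o(M)$. By Lemma 11(a), $\|\theta^*-\theta\|^2=o(M)$.

Under Assumption 3, Lemma 11(b) gives $w\widehat\omega=o_P(M)$. Pass to a subsequence along which $(S,D,\|\theta\|^2)/M\to(s_0,d_0,t)$, with $t\le\infty$. If $t<\infty$, Lemma 11(c) shows that the power tends to

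$$\Phi\Big(\frac{t-K(s_0,d_0)}{\sigma(s_0,d_0)}\Big)=\Phi\Big(z_\beta+\frac{t-R(s_0,d_0)}{\sigma(s_0,d_0)}\Big).$$

If $t=\infty$, then $U/\|\theta\|^2\to1$ in probability, and the power tends to one. This proves the uniform formula.

Without Assumption 3, every term in (3) other than $U$ is still $O_P(wM)$. The last argument then gives the second assertion. ∎

### B.3 Proof of Theorem 4(iii)

Again put $M=S+D$. Let $R_y$ denote $R$ with $y$ in place of $z_\beta$. By continuity and homogeneity, we can fix $y\in(-z_\alpha,z_\beta)$ and $\delta\in(0,1)$ such that

$$(1-\delta)^2R_y\ge(1-\epsilon/2)R\quad\text{for all }S,D\ge0 .$$

We show that the upper limit in the theorem is at most $\Phi(y)<1-\beta$.

Pass to a subsequence along which $(S,D)/M\to(s_0,d_0)$. Let $x\in[-z_\alpha,y]$ attain the maximum defining $R_y(s_0,d_0)$, and put $\tau=y-x$. Lemma 12 with $\lambda=\log\{\Phi(x)/\alpha\}$ provides $m$ such that

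$$\|Bm\|^2=(1-\delta)^2D\ell(x),\qquad\limsup E_m\varphi_n\le\Phi(x).\tag{11}$$

If $\tau=0$, then $m$ is the required alternative. Suppose that $\tau>0$. Then $s_0>0$, since $\ell$ is strictly increasing, and so $\|\Omega\|_{\rm op}=o(S)$.

Let $\nu_j$ be the positive eigenvalues of $\Omega$, with orthonormal eigenvectors $u_j$. Let $V=\operatorname{diag}(\Sigma_1/n_1,\dots,\Sigma_g/n_g)$, so that $\Omega=BVB'$. With independent uniform signs $s_j$, take the prior

$$\mu=m+\sum_js_ja_j\nu_j^{-1/2}VB'u_j,\qquad a_j^2=2\tau\nu_j/S .$$

Then $\max_ja_j\to0$, $\sum_ja_j^4=2\tau^2$, and

$$\|B\mu\|^2=\|Bm\|^2+\tau S+2\sum_js_ja_j\nu_j^{1/2}u_j'Bm .$$

The last term has variance at most $4\|Bm\|^2\max_ja_j^2\nu_j=o(M^2)$. Hence $\|B\mu\|^2\ge(1-\epsilon)R(S,D)$ with prior probability tending to one.

Under the mean $m$, the variables $Z_j=\nu_j^{-1/2}u_j'B(\bar X-m)$ are independent standard normal. The likelihood ratio of the prior mixture to this law is

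$$\Lambda=\prod_je^{-a_j^2/2}\cosh(a_jZ_j).$$

This remains true for singular $\Sigma_i$, because the shifts lie in the range of $V$. The expansion $\log\cosh u=u^2/2-u^4/12+O(u^6)$ holds uniformly on $\mathbb R$. It gives

$$\log\Lambda=\tfrac12\sum_ja_j^2(Z_j^2-1)-\tfrac12\tau^2+o_P(1).$$

By Lyapunov's theorem, $\log\Lambda$ converges in distribution to $N(-\tau^2/2,\tau^2)$.

Put $k=\exp(-\tau x-\tau^2/2)$. Since $E_m(\Lambda-k)_+=1-E_m\min(\Lambda,k)$, this expectation converges to $\Phi(x+\tau)-k\Phi(x)$. By (11), the average power under the prior satisfies

$$E_m(\varphi_n\Lambda)\le kE_m\varphi_n+E_m(\Lambda-k)_+\le\Phi(x+\tau)+o(1)=\Phi(y)+o(1).$$

Some mean with $\|B\mu\|^2\ge(1-\epsilon)R(S,D)$ therefore has power at most $\Phi(y)+o(1)$. Validity was used only through Lemma 12, so the statement about $\mathcal P_{\max}(\gamma)$ follows as well. ∎

### B.4 Proofs of Corollaries 5 and 6

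In the notation of Lemma 9, the derivative of $(x+z_\alpha)/\ell(x)$ is $J(x)/\ell(x)^2$. The minimum defining $\kappa_1$ is thus attained at $x_1\le z_\beta$. By concavity,

$$\kappa_1=1/\ell'(x_1)\le1/\ell'(z_\beta)=\kappa_2 .$$

The maximum defining $R$ is attained at $-z_\alpha$ exactly when $D\ell(x)\le S(x+z_\alpha)$ on $[-z_\alpha,z_\beta]$, that is, when $\kappa\le\kappa_1$. If $\kappa\ge\kappa_2$, the tangent bound shows that it is attained at $z_\beta$. If $\kappa<\kappa_2$, the derivative of the maximand at $z_\beta$ is negative, so the maximum is not attained there. This proves Corollary 5.

For Corollary 6(a), fix $\lambda>0$ and $\delta=1/2$. Since $D\ge(\min_i\Delta_i)^{2/q}D_1$, we can choose $\gamma$ so large that $(1-\delta)^2D\lambda^a\ge kD_1$ for all large $n$. Lemma 12 bounds the upper limit in question by $\alpha e^\lambda$. Now let $\lambda\downarrow0$.

For part (b), Lemma 12 shows that the lower limit of the size is at least

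$$e^{-\lambda}\Phi\{(1-\delta)^2\kappa_0\lambda^a-z_\alpha\}.$$

Let $\delta\downarrow0$ and take the supremum over $\lambda$. Substituting $\lambda=\log\{\Phi(x)/\alpha\}$ shows that this supremum exceeds $\alpha$ exactly when $\kappa_0\ell(x)>x+z_\alpha$ for some $x$, that is, when $\kappa_0>\kappa_1$. ∎
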